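# Multivariate k-Microaggregation in Fixed Dimension p ≥ 3: An Approximation Scheme with Almost Gap-ETH-Tight Dependence on k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microaggregation partitions $n$ records with $p$ numerical attributes into groups of at least $k$ records, aiming at a minimum within-groups sum of squares $SSE$. The problem is NP-hard for all $k\ge3$ and $p\ge2$, and the best published approximation ratio we know for general $k$ is $O(k^2)$. For every fixed $p\ge3$ and $\varepsilon>0$, we give a deterministic $(1+\varepsilon)$-approximation that respects the minimum group size and runs in time $n(k\log n)^{O(k^{(p-1)/2})}$. This is near-linear for every fixed $k$. Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent $(p-1)/2$ is optimal: for every $p\ge3$ and some $\varepsilon>0$, no $(1+\varepsilon)$-approximation runs in time $2^{o(k^{(p-1)/2})}n^{O(1)}$.

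**Keywords:** Microaggregation, Statistical disclosure control, $k$-Anonymity, Clustering with lower bounds, Approximation schemes.

## 1 Introduction

Microaggregation protects a file of individual records by publishing group averages in place of the records. When each group has at least $k$ members, the published attributes are $k$-anonymous [18]. The data protector fixes $k$ and then wants to lose as little information as possible.

Let $\mathbf X$ consist of $n\ge k$ records in $\mathbb R^p$, not necessarily distinct. A *$k$-partition* $P$ divides $\mathbf X$ into groups of size at least $k$. If $c(G)$ denotes the centroid of a group $G$, the information loss is

$$SSE(P)=\sum_{G\in P}SSE(G),\qquad SSE(G)=\sum_{x\in G}\|x-c(G)\|^2 .$$

We write $OPT$ for the minimum loss. It is attained by a partition $P^{opt}$ whose groups have fewer than $2k$ records [15].

Computing $P^{opt}$ is NP-hard for each $k\ge3$, already in the plane [22, 25]. Domingo-Ferrer, Sebé and Solanas [17] obtained an $O(k^3)$-approximation, and Laszlo and Mukherjee [20] improved the ratio to $O(k^2)$. For $k=2$, Domingo-Ferrer and Sebé [16] used graph factors to reach the ratio 2, and they asked for better ratios for other specific values of $k$. They also observed that the running times of the available methods force large files to be split into blocks. After such a split, their guarantee applies to each block but not to the whole file.

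Results on related clustering problems do not settle the question. Constant ratios are known when distances are not squared [1, 24], or when groups may be smaller than required by a constant factor [5]. The approximation schemes of [6] respect minimum sizes, but they are exponential in the number of groups, which here is of order $n/k$. In fixed dimension there are near-linear schemes for sum-of-squares clustering without size constraints [12, 13], and there is a quasi-polynomial scheme for *maximum* sizes [11].

### 1.1 Contribution and plan of this paper

We prove the following for every fixed number of attributes $p\ge3$.

- For every fixed $\varepsilon>0$, a $k$-partition with $SSE\le(1+\varepsilon)OPT$ can be found deterministically in time $n(k\log n)^{O(k^{(p-1)/2})}$ (Theorem 1). In fixed dimension, this answers the question of [16] for every specific $k$, in near-linear time.
- Under Gap-ETH, and for small enough $\varepsilon$, the dependence on $k$ is optimal up to a factor $O(\log k)$ in the exponent (Theorem 2).
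- A polynomial-time approximation scheme exists for $k=O((\log n/\log\log n)^{2/(p-1)})$. Under Gap-ETH, none exists once $k$ may grow faster than $(\log n)^{2/(p-1)}$ (Corollary 1).

We know of no earlier approximation scheme for any $k\ge3$ and $p\ge3$. The algorithm also applies to $p<3$, with the time bound for $p=3$, after adding constant attributes.

The exponent can be explained informally. Imagine tight clumps of $k$ records at unit spacing. A clump lacking one record can obtain it through a chain of neighbors, at unit cost per step. Chains of about $k$ steps are worthwhile, because dissolving a clump costs about $k$. Since distances are squared, a single jump of length $\sqrt k$ costs as much as such a chain. The boundary of a region of side $k$ therefore has about $(\sqrt k)^{p-1}$ places that must be told apart.

Our algorithm uses dynamic programming on shifted dissections, following [3, 4]. Giving special treatment to pairs that are cut at too high a level comes from [11, 12], and squared detours are averaged over levels in [13]. Minimum group sizes call for further ingredients. We keep dense clumps intact, so that every record connected across blocks pays for the local scale of the data. We show that discarded records can be reinserted at a price known in advance. Finally, we show that the resolution $\sqrt k$ suggested above is sufficient.

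Section 2 collects the background, and Section 3 describes the algorithm. Its ratio and running time are proven in Section 4. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Background: neighborhoods and shifted grids

Throughout, $p\ge3$ and $k\ge2$. Arithmetic operations and rounding have unit cost. Constants in $O(\cdot)$ may depend on $p$ and $\varepsilon$, whereas those in $O_p(\cdot)$ depend only on $p$. It suffices to prove a ratio $1+O_p(\varepsilon)$ for all sufficiently small $\varepsilon$. We use the elementary facts

$$SSE(G)=\min_z\sum_{x\in G}\|x-z\|^2=\frac1{|G|}\sum_{\{x,y\}\subseteq G}\|x-y\|^2\ \ge\ \frac{\operatorname{diam}(G)^2}{2}.\tag{1}$$

Set

$$M=\lceil1+3/\varepsilon\rceil,\quad K=Mk,\quad\lambda=\frac1{200Mp},\quad\delta=\varepsilon\lambda,\quad f=k^{(p-1)/2},$$

and let $T$ be the least odd integer with $T\ge k/(\varepsilon\lambda^2)$. Both $K$ and $T$ are $O(k)$. We assume $n\ge K$, since otherwise exhaustive search takes time $2^{O(k\log k)}$. The $K$ nearest neighbors of all records can be found in time $O(kn\log n)$ [9].

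**Lemma 1.** *At the price of $O(kn\log n)$ time and a factor $1+O_p(\varepsilon)$, we may assume that the records are distinct points of $\{0,\dots,\Delta-1\}^p$, where $\Delta=O(n^3)$ is a power of two.*

**Proof:** Let $r$ be the least radius such that the closed $r$-ball around every record contains at least $k$ records. If $r=0$, grouping identical records is optimal. Otherwise,

$$r^2/2\le OPT\le4nr^2 .$$

The first inequality follows from (1). For the second, take a maximal set of records at mutual distances above $2r$, and assign every record to the nearest of them.

In each coordinate, shrink every gap between consecutive values that exceeds $5r\sqrt n$ to that length. A group straddling such a gap costs more than $3\,OPT$ both before and after. Every other group is only translated. Partitions of cost at most $3\,OPT$ are thus unaffected, and the data now lie in a cube of side $5rn^{3/2}$.

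Let $\omega=\varepsilon r/(pn^{3/2})$. Round all coordinates down to multiples of $n\omega$, and add $(j-1)\omega$ to the first coordinate of the $j$-th record. The records become distinct points of $\omega\mathbb Z^p$. Their squared displacements sum to at most $\varepsilon^2r^2\le2\varepsilon^2OPT$. For a fixed $P$, the quantity $\sqrt{SSE(P)}$ is the norm of an orthogonal projection of the data, so it changes by at most $\varepsilon\sqrt{2\,OPT}$. Translate and rescale to finish. □

For $z\in\mathbb R^p$, let $\rho(z)$ be the distance from $z$ to its $K$-th nearest record. The open ball of radius $\rho(z)$ around $z$ contains fewer than $K$ records, and

$$|\rho(z)-\rho(z')|\le\|z-z'\|.$$

For a record $x$, let $N(x)$ be a set of $K$ records nearest to $x$, including $x$ itself.

We use the diagonal shifts of Chan [10]. A *shift* is a vector $v=(j\Delta/T)(1,\dots,1)$ with $j\in\{0,\dots,T-1\}$. For $s=2^i$, $i\in\mathbb Z$, the *$s$-cells* are the half-open cubes of the grid $s\mathbb Z^p-v$. Let $\Gamma_s$ be the union of their boundaries. For a uniformly chosen shift and $s\le\Delta$,

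$$\Pr[z,z'\text{ lie in different }s\text{-cells}]\le p\left(\frac{\|z-z'\|}{s}+\frac1T\right).\tag{2}$$

Indeed, $\Delta/s$ is invertible modulo $T$. Hence, in each coordinate, the grid hyperplanes of all shifts lie at the multiples of $s/T$, and each belongs to exactly one shift.

## 3 An approximation scheme for k-microaggregation

The algorithm is built from four notions. The first does not depend on the shift.

**Atoms.** A record $x$ is *dense* if the closed ball $B(x,\lambda\rho(x))$ contains at least $k/2$ records. Join each dense record to all records in its ball. The connected components of this graph are the *atoms*. Choose one record in each atom. The *anchor* $a(x)$ of a record $x$ is the record chosen in its atom.

**Blocks.** For a cell $Q$, let $3Q$ be the closed concentric cube with three times its side, and define $5Q$ likewise. Build a tree whose root is the cell $[0,2\Delta)^p-v$. Split a node $Q$ into its $2^p$ subcells whenever $3Q$ contains at least $K$ records. The *block* of a leaf $Q$ is $X_Q=\{x\in\mathbf X:a(x)\in Q\}$.

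**Zones.** A cell $Z$ is *$s$-small* if

$$\operatorname{side}(Z)\le\delta\max\{s/\sqrt T,\ \operatorname{dist}(Z,\Gamma_s)\}.\tag{3}$$

The maximal $s$-small cells are the *$s$-zones*, and they partition $\mathbb R^p$. Since $\Gamma_{2s}\subseteq\Gamma_s$, each $s$-zone lies inside a $2s$-zone. The *zones of a node* $Q$ of side $s$ are the $s$-zones that meet $3Q$.

**Plans.** A *seed* of a leaf $Q$ is a triple $(S,Z,m)$, where $S\subseteq X_Q$ may be empty, $Z$ is a zone of $Q$, and $m\ge0$ is an integer with $|S|+m\ge k$. The seed has $m$ *vacancies*, located in $Z$. Its *center* is a point $z$ of the closure of $Z$ that minimizes $\sum_{x\in S}\|x-z\|^2$.

A *plan* divides each block into *discarded* records, *exported* records, and the sets $S$ of some seeds. It also pairs the exported records bijectively with the vacancies, always pairing items from different leaves. Its cost is the sum of:

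- $15\rho(x)^2$ for each discarded record $x$;
- $\sum_{x\in S}\|x-z\|^2$ for each seed with center $z$;
- for each pair, the supremum of the squared distance between the $s$-zones containing its two items, where $s$ is the side of the children of the lowest common ancestor of the two leaves.

A plan is *light* if, for every node $Q$, at most $W=\lceil C_0k^{2p+2}\log n\rceil$ pairs have exactly one of their two leaves inside $Q$. Here $C_0$ is a sufficiently large constant depending on $p$ and $\varepsilon$.

**Algorithm 1 ($\varepsilon$-$\mu$-Approx)**

1. *Apply Lemma 1. Compute the sets $N(x)$, the radii $\rho(x)$, the atoms and the anchors.*
2. *For each shift, build the tree and find a cheapest light plan (Lemma 7). Keep the cheapest of these plans.*
3. *Turn each seed into a group by filling its vacancies with their paired records. The group inherits the center of the seed.*
4. *Reinsert the set $D$ of discarded records as follows.*

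   (a) *Scan $D$ by nondecreasing $\rho$. A record $y$ becomes a leader if $N(y)$ is disjoint from $N(x)$ for every earlier leader $x$. Otherwise it follows the earliest leader $x$ for which the two sets meet. Let $D_x$ consist of $x$ and its followers.*

   (b) *Scan the leaders in the same order. If $|D_x|\ge k$, make $D_x$ a group with center $x$. Otherwise choose the record $z\in N(x)\setminus D_x$ nearest to the center of its own group, and add $D_x$ to that group without moving the center.*
5. *Return the resulting partition.*

## 4 The (1+ε)-approximation bound

We first show that blocks are small and that reinsertion is cheap. Two lemmas on the groups of $P^{opt}$ then lead to a cheap light plan. The dynamic program and the theorem come last.

Say that a point $z$ is *close to* a point $a$ if $\|z-a\|\le\rho(a)/(8p)$.

**Lemma 2.**

i) *Records $x,y$ in the same atom satisfy $\|x-y\|\le\rho(x)/(10p)$. In particular, each record is close to its anchor.*

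ii) *If $z$ is close to $a$, then $\|z-a\|\le\rho(z)/2$, and $z\in3Q$ for every node $Q$ containing $a$. In particular, every block has fewer than $K$ records.*

**Proof:**

i) Put $\rho_0=\rho(x)$. Both ends of any edge of the atom lie in a ball $B(w,\lambda\rho(w))$, where $w$ is a dense end. If one end is within $\rho_0/2$ of $x$, then $\rho(w)\le\frac32\rho_0+\lambda\rho(w)$. In that case $\rho(w)\le2\rho_0$, and the ball has diameter at most $4\lambda\rho_0$.

Suppose that a path from $x$ reaches a distance above $18M\lambda\rho_0$. For $j=0,\dots,2M-1$, take the first edge of the path that leaves $B(x,9j\lambda\rho_0)$. The ball of this edge meets the sphere of radius $9j\lambda\rho_0$ around $x$. These $2M$ balls are therefore disjoint. Together they contain at least $K$ records, all at distance less than $\rho_0$ from $x$, which is impossible. Finally, $18M\lambda\le1/(10p)$.

ii) The first claim follows from $\rho(a)\le\rho(z)+\|z-a\|$. Let $Q$ be the leaf containing $a$, with side $s$ and parent $Q'$. Since $3Q'$ contains at least $K$ records, $\rho(a)\le4s\sqrt p$. Hence $\|z-a\|\le s/2$ and $z\in3Q$. The same inclusion follows for the ancestors of $Q$. As $Q$ was not split, $3Q$ contains fewer than $K$ records. □

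**Lemma 3.** *Steps 3 and 4 turn a plan of cost $A$ into a $k$-partition with $SSE\le A/(1-\varepsilon)$.*

**Proof:** Let $x$ be a leader and $y\in N(x)\cap D$. If $y$ is scanned before $x$, it belongs to $D_{x'}$ for an earlier leader $x'$. If it is scanned after $x$, it follows $x$ or an earlier leader, because $y\in N(y)\cap N(x)$. So all records of $N(x)\setminus D_x$ already have groups when Step 4(b) reaches $x$. The step is well defined, and all groups have at least $k$ records.

Let $q(y)$ be the squared distance from $y$ to the center of its group, and extend $q$ additively to sets. By the definition of the cost,

$$q(\mathbf X\setminus D)+15\sum_{y\in D}\rho(y)^2\le A .$$

For $y\in D_x$ we have $\rho(x)\le\rho(y)$ and $\|y-x\|\le2\rho(y)$. If $|D_x|\ge k$, this gives $q(y)\le4\rho(y)^2$. Otherwise, for the record $z$ chosen in Step 4(b),

$$q(y)\le3\big(\|y-x\|^2+\|x-z\|^2+q(z)\big)\le15\rho(y)^2+\frac{3\,q(N(x))}{K-k}.$$

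The sets $N(x)$ of the leaders are disjoint, and $3k/(K-k)\le\varepsilon$. Summing over $D$ gives $q(\mathbf X)\le A+\varepsilon q(\mathbf X)$. By (1), $SSE\le q(\mathbf X)$. □

For a record $y$ in a group $G\in P^{opt}$, define

$$\ell(y)=\|y-c(G)\|+\rho(c(G)),$$

so that $\rho(y)\le\ell(y)$. The sum of all $\ell(y)^2$ can be far larger than $OPT$. The next lemma bounds the part of this sum that matters.

**Lemma 4.** *Each $G\in P^{opt}$ has an anchor $a(G)\in[0,\Delta)^p$, independent of the shift, such that $c(G)$ is close to $a(G)$ and*

$$\sum_{y\in G:\ a(y)\ne a(G)}\ell(y)^2\le\frac{34}{\lambda^2}\,SSE(G).\tag{4}$$

**Proof:** Write $c=c(G)$ and $t^2=SSE(G)/|G|$. Let $x$ be a record of $G$ nearest to $c$, so that $\|x-c\|\le t$. At least half of $G$ lies within $2t$ of $c$, and hence within $3t$ of $x$.

If $3t>\lambda\rho(x)$, take $a(G)=c$. Then $\rho(c)\le\rho(x)+t\le4t/\lambda$, and so $|G|\rho(c)^2\le16\,SSE(G)/\lambda^2$.

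If $3t\le\lambda\rho(x)$, then $x$ is dense. Take $a(G)=a(x)$ and call this point $a$. By Lemma 2, $\rho(x)\le2\rho(a)$ and

$$\|c-a\|\le\frac{\lambda\rho(x)}3+\frac{\rho(a)}{10p}\le\frac{\rho(a)}{8p}.$$

Any $y$ with $a(y)\ne a$ has $\|y-x\|>\lambda\rho(x)$, and so $\|y-c\|\ge\frac23\lambda\rho(x)$. For such a $y$ we get $\rho(c)\le2\rho(x)\le3\|y-c\|/\lambda$.

In both cases, (4) follows from $\ell(y)^2\le2\|y-c\|^2+2\rho(c)^2$. □

Let $R(G)=\max_{x\in G}\|x-c(G)\|$, and let $B_G$ be the ball $B(c(G),R(G))$.

**Lemma 5.** *For any cube of side $R$, only $O_p(k^{1+p/2})$ groups $G\in P^{opt}$ with $R\le R(G)<2R$ have a ball $B_G$ that meets the cube.*

**Proof:** Suppose there are $m\ge1$ such groups. They cost at least $mR^2$ in total. Their records number at most $2km$ and lie in a cube of side $9R$. Cut this larger cube into $O_p(k^{p/2})$ subcubes of diameter at most $R/(2\sqrt k)$.

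Regroup these records. Each subcube containing at least $k$ of them becomes a group. Measured from the centers of the subcubes, these groups cost at most $mR^2/2$. The other records number $O_p(k^{1+p/2})$. Add them to any new group, or let them form a single group if there is none. Each of them costs $O_p(R^2)$. Optimality gives $mR^2\le mR^2/2+O_p(k^{1+p/2})R^2$. □

**Lemma 6.** *For some shift there is a light plan of cost at most $(1+O_p(\varepsilon))OPT$.*

**Proof:** Choose the shift uniformly at random. Call a record $y\in G\in P^{opt}$ *foreign* if $a(y)\ne a(G)$. For a foreign $y$, Lemma 2 gives

$$\|y-a(y)\|\le\ell(y)/2,\qquad\|c(G)-a(G)\|\le\ell(y)/2,\qquad\|a(y)-a(G)\|\le2\ell(y).\tag{5}$$

Let $s(y)\le\Delta$ be the largest side for which $a(y)$ and $a(G)$ lie in different cells. Call $y$ *bad* if $s(y)\ge T\ell(y)$. Since the grids are nested, (2) and (5) yield

$$\Pr[y\text{ is bad}]\le\frac{3p}T,\qquad\Pr[s(y)=s]\le\frac{3p\,\ell(y)}s\quad\text{for }s<T\ell(y).\tag{6}$$

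Discard all records of every group that contains a bad record. For any other group $G$, let $Q$ be the leaf containing $a(G)$. By Lemmas 2 and 4, some zone $Z$ of $Q$ contains $c(G)$. Create the seed $(G\cap X_Q,Z,|G\setminus X_Q|)$. Export the records of $G\setminus X_Q$ and pair them with its vacancies. This defines a plan. Each exported record $y$ is foreign and not bad, and its pair is priced using $s(y)$-zones.

i) *Cost of discarding.* Suppose $G$ has $m<2k$ foreign records. It is discarded with probability at most $3pm/T$. Also,

$$\sum_{x\in G}\rho(x)^2\le4k\rho(c(G))^2+2\,SSE(G),$$

and (4) gives $m\rho(c(G))^2\le34\,SSE(G)/\lambda^2$. The expected charge for discarding $G$ is thus at most

$$15\cdot\frac{3p}{T}\left(\frac{136k}{\lambda^2}+4k\right)SSE(G)=O_p(\varepsilon)\,SSE(G).$$

ii) *Cost of seeds and pairs.* The seed of $G$ costs no more than it would with center $c(G)$. Let $y\in G$ be exported. The segment from $a(y)$ to $a(G)$ meets $\Gamma_{s(y)}$. By (5), both $y$ and $c(G)$ are within $3\ell(y)$ of $\Gamma_{s(y)}$. By (3), their $s(y)$-zones have diameter at most

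$$e(y)=\delta\sqrt p\,\max\{s(y)/\sqrt T,\ 3\ell(y)\}.$$

The pair therefore costs at most

$$(\|y-c(G)\|+2e(y))^2\le(1+\varepsilon)\|y-c(G)\|^2+4(1+1/\varepsilon)e(y)^2 .$$

Put $e(y)=0$ when $y$ is not exported. For a foreign $y$, summing (6) over the powers of two $s<T\ell(y)$ gives

$$\mathbb E[e(y)^2]\le p\delta^2\Big(9\ell(y)^2+\sum_{s<T\ell(y)}\frac{s^2}T\cdot\frac{3p\,\ell(y)}s\Big)\le p(9+6p)\,\delta^2\ell(y)^2 .$$

By (4) and $\delta=\varepsilon\lambda$, the expectation of $\sum_ye(y)^2$ is $O_p(\varepsilon^2)OPT$. Together with i), this bounds the expected cost of the plan by $(1+O_p(\varepsilon))OPT$.

iii) *Lightness.* We show that the plan is light for every shift. Let $Q$ be a node of side $s$, and put $u=s/(4T)$. Consider an exported $y\in G$ such that exactly one of $a(y)$ and $a(G)$ lies in $Q$. Then $s\le s(y)<T\ell(y)$, so $\ell(y)>4u$. By Lemma 2, $y$ or $c(G)$ lies in $3Q$.

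If $\|y-c(G)\|\le u$, then $y\in5Q$ and $\rho(y)\ge\ell(y)-2u>2u$. Cover $5Q$ by $O_p(T^p)$ sets of diameter $u$. Any of them that contains such a $y$ contains fewer than $K$ records. This case accounts for $O(KT^p)$ pairs.

Otherwise $R(G)>u$, and $B_G$ meets $3Q$. Let $R$ be the power of two with $R\le R(G)<2R$. Since $1/2\le R(G)\le\Delta\sqrt p$, there are $O(\log n)$ possible values of $R$. Each exceeds $u/2$, so $O_p(T^p)$ cubes of side $R$ cover $3Q$. By Lemma 5, and because groups have fewer than $2k$ records, this case accounts for $O(T^pk^{2+p/2}\log n)$ pairs. The total is at most $W$. □

**Lemma 7.** *For any shift, a cheapest light plan can be found in time $n(k\log n)^{O(f)}$.*

**Proof:** Cells of side below $1/3$ are never split, and a record lies in $3Q$ for at most $4^p$ cells $Q$ of each side. The tree thus has $O(n\log n)$ nodes, and it can be built level by level in that time.

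Next we count the zones of a node $Q$ of side $s$. If a zone has side $u$, the cell of side $2u$ containing it is not $s$-small. Hence $u>\delta s/(2\sqrt T)$, and the zone lies within $O_p(u/\delta)$ of $\Gamma_s$. Only $O_p(\delta^{-1}(s/u)^{p-1})$ such cells meet $3Q$. Summing over the powers of two $u$, we find that $Q$ has

$$O_p(\delta^{-p}T^{(p-1)/2})=O(f)$$

zones.

A *state* of $Q$ specifies, for each zone of $Q$, how many exported records and how many vacancies from leaves inside $Q$ are still to be paired outside $Q$. These numbers must sum to at most $W$, so there are $W^{O(f)}$ states. By Lemma 2, every exported record lies in a zone of $Q$. Because zones are nested, the state determines all that is needed to price the remaining pairs. For each state we compute, bottom-up, the least cost incurred inside $Q$.

At a leaf, enumerate the divisions of $X_Q$ into discarded records, exported records and nonempty seed sets, together with a zone for each seed set. There are $(Kf)^{O(K)}$ choices. This is $k^{O(f)}$, since $p\ge3$. A choice fixes the cost and the numbers of exported records. If a zone has received nonempty seed sets, it can have any number of vacancies that is at least $\sum_S\max\{0,k-|S|\}$, summed over those sets. Any other zone can have either no vacancies or at least $k$.

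At an inner node, enumerate the states of the $2^p$ children. For each child and zone, also enumerate how many items of each kind remain unpaired. This fixes the state of the node. The other items, at most $2^pW$ in number, must be paired across different children at prices determined by their zones. This is an assignment problem, so the node takes time $W^{O(f)}$.

The answer is the entry for the zero state of the root, and the plan is recovered by backtracking. □

**Theorem 1 (Approximation scheme).** *Fix $p\ge3$ and $\varepsilon>0$. Given $n$ records in $\mathbb R^p$ and an integer $2\le k\le n$, a $k$-partition $P$ with $SSE(P)\le(1+\varepsilon)OPT$ can be found deterministically in time*

$$n\,(k\log n)^{O(k^{(p-1)/2})}.$$

*For every fixed $\eta>0$, this is at most $2^{O(k^{(p-1)/2}\log k)}\,n^{1+\eta}$.*

**Proof:** By Lemmas 1, 3 and 6, Algorithm 1 has ratio $1+O_p(\varepsilon)$. Rescaling $\varepsilon$ gives the stated ratio. The time is dominated by $T=O(k)$ applications of Lemma 7. The second bound follows from $(\ln n)^g\le(g/\eta)^gn^\eta$ with $g=O(f)$. □

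## 5 The lower bound on the running time

Gap-ETH [14, 21] asserts that, for some constants $a_1,a_2>0$, the following cannot be done in time $O(2^{a_1m})$: given a 3-CNF formula with $m$ variables and $O(m)$ clauses, distinguish the case where it is satisfiable from the case where every assignment violates at least a fraction $a_2$ of the clauses. The linear-size gap-preserving reductions of [2, 23] give the following standard consequence.

**Fact.** *Under Gap-ETH there are $\alpha,\beta>0$ such that no $O(2^{\alpha\nu})$-time algorithm estimates the minimum vertex cover size of $\nu$-vertex graphs of maximum degree 3 within additive error $\beta\nu$.*

Let $H$ be such a graph, without isolated vertices, and let $\tau$ be its minimum vertex cover size. We encode $H$ in a dataset. The encoding combines the view of a dissolved group as a source of spare records [24] with the reduction from vertex cover to facility location [19].

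We first need a drawing of $H$. Results of this kind are known [8]. We include a short proof, based on the routing method of [7].

**Lemma 8.** *For some integers $b=\Theta(\nu^{1/(p-1)})$ and $C=C(p)$, one can draw $H$ in the lattice $\mathbb Z^p$ in polynomial time, so that its edges become internally disjoint lattice paths with lengths between $b$ and $Cb$.*

**Proof:** Let $q=p-1$, and let $b$ be the least multiple of 6 with $b^q\ge3\nu$. Call the elements of $\{1,\dots,b\}^q$ *ports*, and call the last coordinate of $\mathbb Z^p$ the *height*.

Any permutation $\pi$ of the ports is a product of $2q-1$ permutations, each changing only one coordinate. To see this, consider the lines of ports parallel to the first axis, and join the line of $u$ to the line of $\pi(u)$ for every $u$. This gives a $b$-regular bipartite multigraph, which has a proper edge coloring with $b$ colors. First set the first coordinate of each port to its color. Then permute the other coordinates by induction, simultaneously for all colors. Finally, correct the first coordinate.

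A permutation $u\mapsto u'$ that changes only coordinate $i$ can be realized by disjoint paths from $(4u,0)$ to $(4u',b+1)$. Choose a coordinate $j\le q$ other than $i$. The path of $u$ does the following:

1. It rises to height $u_i$ and takes one step along axis $j$.
2. It moves along axis $i$ to the value $4u'_i$ and takes another step along axis $j$.
3. It rises to height $b+1$ and takes two steps back along axis $j$.

Paths from different lines parallel to axis $i$ cannot meet, because those lines are spaced 4 apart. Within one line, the initial rises use distinct columns at offset 0. The moves along axis $i$ use distinct heights, at most $b$, at offset 1. The remaining parts lie at offset 2 or at height $b+1$, and they have distinct values $4u'_i$. Stacking $2q-1$ such slabs realizes any $\pi$ by disjoint paths with lengths between $b$ and $O_p(b)$.

Give each vertex of $H$ its own triple of bottom ports, and each edge its own pair of top ports, consecutive along the first axis. Choose $\pi$ to connect a port of $v$ to a port of $e$ for each incidence of a vertex $v$ and an edge $e$. Delete the unused paths. Place $v$ just below its middle port, and connect it to its used ports through height $-1$. Connect the two ports of each edge through the layer just above the top. □

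Let $\gamma\le1/4$ be a constant with $1/\gamma$ an integer. Scale the drawing by $\sigma=2(C+1)b$, and put

$$F=b\sigma,\qquad\Lambda=\sigma^2=2(C+1)F,\qquad k=2F/\gamma^4 .$$

The path of an edge $e$ now has an even length $2L_e$, with $F\le2L_e\le CF$. Let $L=\sum_eL_e$.

Call each lattice point of the scaled drawing a *site*. Place $k-1$ records at the midpoint of each path, and $k$ records at every other site. At each vertex $v$, place $k$ further records at $v+(\gamma^2,0,\dots,0)$. These also count as belonging to the site $v$. The dataset has $n=\nu^{O(1)}$ records, and $k=\Theta(\nu^{2/(p-1)})$.

For sites $a,a'$, let $d(a,a')$ be the minimum of $\Lambda$ and their distance along the drawing. This is a metric. If records $x,y$ belong to different sites $a,a'$, then

$$\|x-y\|^2\ge(1-\gamma)^2\|a-a'\|^2\ge(1-\gamma)^2d(a,a')\ge1/2.\tag{7}$$

For the middle inequality, take scaled unit segments of the drawing that contain $a$ and $a'$. If they are disjoint, then $\|a-a'\|\ge\sigma$. Otherwise $d(a,a')\le\|a-a'\|_1\le\|a-a'\|^2$, since the coordinates are integers.

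**Lemma 9.** *For this dataset, $(1-O_p(\gamma))(L+F\tau)\le OPT\le L+F\tau$.*

**Proof:**

i) *Upper bound.* Take a minimum vertex cover, and choose a covering end for each edge $e$. From that end to the midpoint, let each site pass one of its own records to the next site. This costs at most $L_e$. The records remaining at a vertex of the cover form one group, of cost at most $k\gamma^4/2=F$. Every other vertex forms two groups of cost zero, and every other site forms one group of $k$ records.

ii) *Lower bound.* Call $G\in P^{opt}$ *regular* if at least $(1-\gamma)|G|$ of its records belong to one site, its *home*. The other records of a regular group are *guests*. Use the pair formula in (1), together with (7).

- In an irregular group, each record has more than $\gamma|G|$ partners from other sites. Hence $SSE(G)\ge\gamma|G|/4$.
- In a regular group with home $a'$, the pairs formed by a guest from $a$ and the records of $a'$ contribute at least $(1-\gamma)^3d(a,a')\ge\gamma/4$.

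Call a record *displaced* if it is a guest or lies in an irregular group. There are at most $4\,OPT/\gamma$ displaced records. Call a site *damaged* if more than $\gamma k$ of its records are displaced. The number $m$ of damaged sites satisfies

$$m\le\frac{4\,OPT}{\gamma^2k}=\frac{2\gamma^2\,OPT}{F}.\tag{8}$$

Every undamaged site is the home of some group. Call an undamaged vertex *open* if it is the home of exactly one group, and let $U$ be the set of open vertices. The group of an open vertex has fewer than $2k$ records, including at least $(1-\gamma)k$ at each of the two positions of that vertex. The pairs between these two positions contribute at least $(1-\gamma)^2F$. They involve no guests, so

$$OPT\ge(1-\gamma)^3(F|U|+\Phi),\tag{9}$$

where $\Phi$ is the sum, over all guests, of the distance $d$ from the site of the guest to the home of its group.

Let $\varphi(a)$ be the $d$-distance from $a$ to the nearest open or damaged site, or $\Lambda$ if there is none. Let $g(a)$ be the number of guests in groups with home $a$, minus the number of records of $a$ that are guests elsewhere. Suppose that $a$ is neither open nor damaged. The groups with home $a$ then contain at least $k$ records, and at least $2k$ if $a$ is a vertex. Hence $g(a)\ge0$, and $g(a)\ge1$ if $a$ is a midpoint. At all other sites $\varphi$ vanishes. Since $d(a,a')\ge\varphi(a')-\varphi(a)$, we obtain

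$$\Phi\ge\sum_a\varphi(a)g(a)\ge\sum_e\varphi(\text{midpoint of }e).$$

Call an edge *clean* if no damaged site lies on its path or on the path of an adjacent edge. At most $15m$ edges are not clean. At the midpoint of a clean edge $e$ we have $\varphi\ge L_e$. If neither end of $e$ is open, we have $\varphi\ge L_e+F$, because adjacent paths have length at least $F$ and $L_e+F\le\Lambda$. At least $\tau-|U|$ edges have no open end. Therefore

$$F|U|+\Phi\ge L+F\tau-15m\Lambda .$$

By (8), $15m\Lambda=O_p(\gamma^2)OPT$. Substituting in (9) completes the proof. □

**Theorem 2 (Lower bound).** *Assume Gap-ETH. For every $p\ge3$ there are $\varepsilon,c>0$ such that no algorithm computes a $(1+\varepsilon)$-approximation to optimal $k$-microaggregation in $\mathbb R^p$, with $k$ part of the input, in time $2^{c\,k^{(p-1)/2}}n^{O(1)}$.*

**Proof:** Let $P$ be a $(1+\gamma)$-approximation for the dataset above. Since $L+F\tau=O_p(F\nu)$, Lemma 9 gives

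$$\left|\frac{SSE(P)-L}{F}-\tau\right|=O_p(\gamma)\,\nu .$$

Fix $\gamma$ so that this error is at most $\beta\nu$, and take $\varepsilon=\gamma$. We have $k^{(p-1)/2}=O(\nu)$ and $n=\nu^{O(1)}$. For small enough $c$, the stated running time contradicts the Fact. □

**Corollary 1.** *Fix $p\ge3$, and restrict microaggregation in $\mathbb R^p$ to instances with $k\le\kappa(n)$.*

i) *If $\kappa(n)=O((\log n/\log\log n)^{2/(p-1)})$, there is a polynomial-time approximation scheme.*

ii) *If $\kappa(n)/(\log n)^{2/(p-1)}\to\infty$ and Gap-ETH holds, there is none.*

**Proof:** Part i) follows from Theorem 1. For ii), suppose that the ratio $1+\gamma$ used in Theorem 2 is achieved in time $O(n^A)$, with $A\ge1$. Pad the dataset with identical records at a remote point until $n=\lceil2^{\alpha\nu/(2A)}\rceil$. For large $\nu$, the optimum is unchanged and $k\le\kappa(n)$. The algorithm then estimates $\tau$ within $\beta\nu$ in time $2^{\alpha\nu/2}\nu^{O(1)}$, contradicting the Fact. □

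## 6 Conclusion

For a fixed number of attributes and a fixed anonymity level, information loss arbitrarily close to the minimum can be guaranteed in near-linear time. The guarantee covers the whole file, and every group has at least $k$ records. For $p\ge3$ and under Gap-ETH, the dependence on $k$ is optimal up to a logarithmic factor in the exponent. The constants in Algorithm 1 grow rapidly with $p$ and $1/\varepsilon$, and we have not implemented it.

Three questions are not settled here: i) whether the factor $\log k$ between Theorems 1 and 2 can be removed; ii) the optimal dependence on $k$ for $p=2$, where Lemma 8 does not apply; iii) whether exchanging records between blocks through a few zones improves the heuristics used in practice.

## References

1. S. Ahmadian and C. Swamy. Improved approximation guarantees for lower-bounded facility location. In *Proc. of WAOA*, 2012.
2. P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.
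3. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782, 1998.
4. S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean k-medians and related problems. In *Proc. of STOC*, 1998.
5. A. Arutyunova and M. Schmidt. Achieving anonymity via weak lower bound constraints for k-median and k-means. In *Proc. of STACS*, 2021. arXiv:2009.03078.
6. S. Bandyapadhyay, F. V. Fomin, and K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. In *Proc. of ICALP*, 2021. arXiv:2007.10137.
7. M. Baumslag and F. Annexstein. A unified framework for off-line permutation routing in parallel networks. *Mathematical Systems Theory*, 24:233–251, 1991.
8. M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T. C. van der Zanden. A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs. *SIAM Journal on Computing*, 49(6), 2020.
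9. P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *Journal of the ACM*, 42(1):67–90, 1995.
10. T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 20:359–373, 1998.
11. V. Cohen-Addad. Approximation schemes for capacitated clustering in doubling metrics. In *Proc. of SODA*, 2020. arXiv:1812.07721.
12. V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 68(6), 2021.
13. V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.
14. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC report TR16-128, 2016.
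15. J. Domingo-Ferrer and J. M. Mateo-Sanz. Practical data-oriented microaggregation for statistical disclosure control. *IEEE Transactions on Knowledge and Data Engineering*, 14(1):189–201, 2002.
16. J. Domingo-Ferrer and F. Sebé. Optimal multivariate 2-microaggregation for microdata protection: a 2-approximation. In *Privacy in Statistical Databases*, 2006.
17. J. Domingo-Ferrer, F. Sebé, and A. Solanas. A polynomial-time approximation to optimal multivariate microaggregation. *Computers & Mathematics with Applications*, 55(4):714–732, 2008.
18. J. Domingo-Ferrer and V. Torra. Ordinal, continuous and heterogeneous k-anonymity through microaggregation. *Data Mining and Knowledge Discovery*, 11(2):195–212, 2005.
19. S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *Journal of Algorithms*, 31(1):228–248, 1999.
20. M. Laszlo and S. Mukherjee. Approximation bounds for minimum information loss microaggregation. *IEEE Transactions on Knowledge and Data Engineering*, 21(11):1643–1647, 2009.
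21. P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proc. of ICALP*, 2017.
22. A. Oganian and J. Domingo-Ferrer. On the complexity of optimal microaggregation for statistical disclosure control. *Statistical Journal of the United Nations Economic Commission for Europe*, 18(4):345–354, 2001.
23. C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.
24. Z. Svitkina. Lower-bounded facility location. *ACM Transactions on Algorithms*, 6(4), 2010.
25. F. Thaeter and R. Reischuk. Hardness of k-anonymous microaggregation. *Discrete Applied Mathematics*, 303:149–158, 2021.
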